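\documentclass[a4paper,fleqn]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{automata}

\newcommand{\NZ}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EDHML}{\mathcal{M}^{\downarrow}_{\D}}
\newcommand{\Th}{\mathrm{Th}(\D)}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\trans}{\mathrm{trans}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Ok}{\mathrm{Ok}}
\newcommand{\dt}{\mathrm{date}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\wit}{\mathit{wit}}
\newcommand{\Ini}{\mathsf{I}}
\newcommand{\at}[1]{\mathsf{#1}}
\newcommand{\Shift}{\mathit{Shift}}
\newcommand{\Append}{\mathit{Append}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\all}[1]{\langle\!| #1|\!\rangle}

\title{A Strict Hierarchy of Induction Axioms for\\
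Simple UML State Machines with Arithmetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
First-order provers can verify simple UML state machines once reachability has
been replaced by induction axioms. We determine how many configurations these
axioms have to relate when the data type contains arithmetic and all true data
sentences are available. An induction is over $k$ configurations if its
hypothesis quantifies universally over $k$ of them; it may apply arbitrary
arithmetic and modal formulae to them. If all effects are assignments, one
configuration suffices for every property of the hybrid modal logic $\EDHML$.
A single effect that leaves one bit open can destroy this. For a fixed machine
with two control states and every $k \geq 1$ we give a property that is provable
by ordinary induction over $k+1$ configurations, but by no collection of
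inductions over $k$ configurations, even transfinite ones. Well-founded induction
over finite lists of configurations is complete for all machines and properties.
\end{abstract}

\section{Introduction}

A formal semantics for UML should connect diagrams with proof tools. Rosenberger,
Bensalem, Knapp, and Roggenbach~\cite{rbkr} provide such a connection for simple
UML state machines. They embed the machines into a hybrid modal logic $\EDHML$,
translate this logic into \textsc{Casl}, and hand the result to the first-order
prover \textsc{Spass}. Their aim is symbolic reasoning about machines whose data
give rise to infinitely many configurations.

The last link of this chain loses information. A first-order prover cannot use
the inductive definition of reachability, so the definition is weakened and
induction axioms are added. The axiom of~\cite{rbkr} concerns an invariant of a
single configuration, and the authors expect other properties to call for axioms
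that refer to several. This leaves the scope of the method open. Are several
configurations ever necessary? If so, is some fixed number enough? And is there a
class of induction axioms with which every true property becomes provable?

We answer these questions for data types that contain arithmetic. As in Cook's
relative completeness~\cite{cook}, all true data sentences are taken as axioms.
An induction axiom is \emph{$k$-ary} if its hypothesis quantifies universally
over $k$ configurations, which it may describe by modal formulae and relate by
arithmetic. Parameters, which stay fixed during an induction, are not counted.

Our main result is that the $k$-ary axioms form a strict hierarchy with an
incomplete union (Thm.~\ref{thm:hierarchy}). One machine with two control states
separates all levels. Its only effect that is not an assignment shifts an
unspecified bit into a register. For each $k \geq 1$ it has a property of the
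form $\Diamond\Box\varphi$ that follows by ordinary $(k+1)$-ary induction, but
not by $k$-ary induction along any definable well-founded relations. Adding
finitely many operations to the data type does not help, since the theorem then
applies to the enlarged type. Two completeness results delimit the phenomenon.
Well-founded induction over finite lists of configurations proves every true
property (Thm.~\ref{thm:complete}). If all effects are assignments, as in the
\textsc{UMLState} example of~\cite{rbkr}, ordinary unary induction already does
(Thm.~\ref{thm:assign}).

The source of the hierarchy is the loose semantics of effects. A property must
hold in every implementation, so its proof has to defeat an opponent who resolves
the open choices. Our machine forks into $k+1$ branches, and the opponent must
lose on one of them. The proof shows this by advancing all branches in turn,
without identifying the losing one. From a proof with $k$-ary inductions we
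could extract a procedure that keeps abandoning its progress on some branch. The
property is built so that the opponent survives every such procedure.

Known incompleteness results for first-order induction have other causes.
Lev-Ami et al.~\cite{levami}, who also simulate reachability in \textsc{Spass},
show that no recursively enumerable set of axioms is complete. Berardi and
Tatsuta~\cite{berardi} work with a weak base theory. Countable non-determinism
requires transfinite rankings~\cite{apt}. In our setting the data theory is
complete and expressive, and transfinite induction is permitted. When the
transition relation is given outright, such assumptions are the usual basis for
completeness~\cite{cook,harel}. For linear time, Lotan et al.~\cite{lotan} reduce
first-order temporal verification to termination.

Quantifying over all implementations is familiar from disjunctive modal
transition systems~\cite{larsen} and generalised model checking~\cite{bruns}.
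Complete proof rules for infinite-state games~\cite{beyene,platzer} follow a
single play, but rely on assertions that can describe winning regions. Our
assertions are those of the first-order encoding. Several copies of a system are
routinely used for relational properties~\cite{barthe}, whereas the properties
considered here do not compare runs. Counting the objects that have to be kept
at once goes back to Paterson and Hewitt~\cite{paterson}. Our lower bound uses an
update procedure in the manner of the substitution
method~\cite{ackermann,avigad}. Its outcome, $k+1$ branches of which any $k$ are
well behaved, recalls Mostowski's construction of generic classes that cannot be
amalgamated~\cite{mostowski}; here the branches must also stay inside prescribed
trees.

Section~\ref{sec:background} recalls the machines, the logic, and the encoding,
and Sect.~\ref{sec:axioms} classifies induction axioms. The hierarchy is
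established in Sect.~\ref{sec:hierarchy} and the completeness results in
Sect.~\ref{sec:complete}. Section~\ref{sec:conclusions} lists open questions.

\section{Background on Simple UML State Machines}\label{sec:background}

We recall what is needed from~\cite{rbkr}. Throughout, the data type $\D$ is
$(\NZ, 0, \mathit{suc}, {+}, {\cdot}, {<})$, possibly with finitely many further
operations and predicates of any complexity. \emph{Data formulae} are the
first-order formulae of its signature, \emph{definable} means definable in $\D$
by a data formula, and $\Th$ is the set of true data sentences. Finite objects
are identified with their numerical codes. Every relation that is decidable from
the operations and predicates of $\D$ is definable.

\subsection{Machines and Their Models}

A \emph{machine} $U$ has finite sets of attributes, of events $e(X)$ with
argument variables $X$, of control states, and of transitions
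$(c, \phi, e(X), \psi, c')$. It also has an initial control state $c_0$ and an
initial predicate $\varphi_0$. The guard $\phi$ is a data formula in the
attributes and $X$; the effect $\psi$ may also use primed attributes. The idling
self-loops that make $U$ input-enabled are counted among its transitions.

A \emph{state} is a pair $(c,\omega)$ of a control state and a valuation of the
attributes. It is \emph{initial} if $c = c_0$ and $\varphi_0(\omega)$. A
transition $(c, \phi, e(X), \psi, c')$ is \emph{enabled} in $(c,\omega)$ for the
arguments $\beta$ if $\phi(\omega,\beta)$. Its \emph{outcomes} are then the
states $(c',\omega')$ with $\psi(\omega,\beta,\omega')$. The \emph{state graph}
has an $e(\beta)$-edge from a state to each such outcome. The effects of $U$ are
\emph{total} if enabled transitions always have an outcome, \emph{finite choices}
if moreover they have only finitely many, and \emph{assignments} if they have
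exactly one.

A \emph{model} of $U$ is a set of \emph{configurations} $g$, each carrying a
state $\st(g)$, with steps labelled by instantiated events $e(\beta)$. It has a
non-empty set of initial configurations from which all others are reachable. We
require:
\begin{description}
\item[(init)] Initial configurations carry initial states.
\item[(must)] If a transition for $e$ is enabled in $\st(g)$ for $\beta$, then
  some $e(\beta)$-successor of $g$ carries one of its outcomes.
\item[(may)] Every step is mapped by $\st$ to an edge of the state graph.
\end{description}
In~\cite{rbkr} every control state must also occur in the model. This is
automatic for the machines of Sect.~\ref{sec:hierarchy}, and in general it can be
added as a premise to the property under consideration.

\subsection{Formulae and Their First-order Encoding}

The encoding has sorts for data, control states, and configurations. It has
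selectors for the components of $\st(g)$ and predicates $\init(g)$,
$\trans_e(g,X,h)$ for each event, and $\reach_F(g,h)$ for each set $F$ of events.
We put $\Reach_F(g) \equiv \exists h\,.\,\init(h) \land \reach_F(h,g)$ and omit
$F$ when it contains all events.

\emph{Modal formulae} $\chi$ are built from data formulae $\varphi$ in the
attributes and from control states $c$, using $\neg$, $\lor$, and four
modalities. We give the modalities together with their translations $\chi(g)$:
\begin{align*}
(\dia{e(X)/\psi}\chi)(g) &\equiv
  \exists X, h\,.\,\trans_e(g,X,h) \land \psi(g,X,h) \land \chi(h)\\
(\all{e(X){:}\phi/\psi}\chi)(g) &\equiv
  \forall X\,.\,\phi(g,X) \Rightarrow
  \exists h\,.\,\trans_e(g,X,h) \land \psi(g,X,h) \land \chi(h)\\
(\Diamond^F\chi)(g) &\equiv \exists h\,.\,\reach_F(g,h) \land \chi(h)\\
(\Ini\chi)(g) &\equiv \exists h\,.\,\init(h) \land \chi(h)
\end{align*}
As usual $\Box^F = \neg\Diamond^F\neg$. Relative to $U$, this language contains
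$\EDHML$. The binder ${\downarrow}s\,.\,\chi$ becomes
$\bigvee_c (c \land \chi[c/s])$, and the jump $(@^F c)\chi$ becomes
$\neg\Ini\Diamond^F(c \land \neg\chi)$. A translation $\chi(g)$ has no free data
variables.

In a model of $U$, $\reach_F$ is reachability by events from $F$. We write
$U \models \rho$ if every model satisfies
$\forall g\,.\,\init(g) \Rightarrow \rho(g)$, and to \emph{prove} $\rho$ means to
derive this sentence. Every proof may use the \emph{basic axioms} $\Ax(U)$:
\begin{itemize}
\item the sentences of $\Th$;
\item the control states of $U$ are distinct and exhaust their sort;
\item there is an initial configuration, (init) holds, and (must) and (may) hold
  at all $g$ with $\Reach(g)$;
\item $\reach_F(g,g)$, and
  $\reach_F(g,h) \land \trans_e(h,X,h') \Rightarrow \reach_F(g,h')$ for $e\in F$.
\end{itemize}
The \textsc{Casl} frame of~\cite{rbkr} also makes the configurations a free type,
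which amounts to the axiom
\begin{description}
\item[(ext)] Every state is carried by exactly one configuration.
\end{description}
Models of $U$ need not satisfy (ext). Our provability results do not use it, and
our unprovability results hold even if it is added.

\section{Induction Axioms over Several Configurations}\label{sec:axioms}

We consider two schemes. In both, the hypothesis $J$ may have any number of
parameters of any sort. \emph{Reachability induction} is
\begin{align*}
& J(g) \land \textstyle\bigwedge_{e \in F}\big(\forall h,X,h'\,.\,
  \reach_F(g,h) \land J(h) \land \trans_e(h,X,h') \Rightarrow J(h')\big)\\
& \qquad \Rightarrow \forall h\,.\,\reach_F(g,h) \Rightarrow J(h)\ . \tag{R}
\end{align*}
\emph{Well-founded induction}, for a definable relation $\prec$ that is well
founded in $\D$, is
\begin{equation*}
\big(\forall y\,.\,(\forall y' \prec y\,.\,J(y')) \Rightarrow J(y)\big)
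  \Rightarrow \forall y\,.\,J(y)\ . \tag{W}
\end{equation*}
An \emph{induction axiom} is an instance of (R) or (W). It is \emph{ordinary} if
it is an instance of (R), or of (W) for the successor relation.

\begin{definition}
A formula is \emph{local} if it is built from atomic formulae, the formulae
$\Reach_F(g)$, and translations $\chi(g)$ of modal formulae by connectives, data
quantifiers, and successor quantifiers
$\exists h\,.\,\trans_e(g,X,h) \land \ldots{}$ \ For $k \geq 1$, an instance of
(W) is \emph{$k$-ary} if $J$ has the form
\begin{equation*}
\forall \bar x\ \forall g_1,\ldots,g_k\,.\,\theta
\end{equation*}
with data variables $\bar x$ and local $\theta$. An instance of (R) is
\emph{$k$-ary} if $J(h)$ has this form with $k-1$ quantified configurations, $h$
being the remaining one. An induction axiom is \emph{variadic} if $J$ or its
negation has the form
$\exists \bar x\ \forall j \leq t\ \exists g\,.\,\theta$ with a data term $t$ and
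local $\theta$.
\end{definition}

We do not distinguish between logically equivalent hypotheses. Configurations are
denoted by variables only, so they cannot be hidden in data quantifiers. A
variadic hypothesis speaks about a list of $t+1$ configurations, whose length may
depend on the data. Unary axioms are in particular variadic.

\begin{example}
The axiom used for the counter of~\cite{rbkr} follows from unary (R) with
$J(h) \equiv \mathit{invar}(h)$. A ranking argument for $\Diamond\varphi$ is
unary (W) with
\begin{equation*}
J(y) \equiv \forall g\,.\,\Reach(g) \land \mathit{invar}(g) \land
  \mathit{rank}(g) = y \Rightarrow (\Diamond\varphi)(g)\ .
\end{equation*}
A definable invariant and a definable ranking on $k$ copies of the machine give a
$k$-ary axiom in the same way.
\end{example}

All basic axioms and all induction axioms hold in every model of $U$, so provable
properties are true. Two further facts will be used without comment. First, unary
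(R) shows that $\reach_F$ is transitive and preserves $\Reach$. Second, ordinary
$k$-ary induction on numbers is also available for hypotheses
$J(y) \equiv \exists\bar x\ \exists g_1,\ldots,g_k\,.\,\theta$. Indeed, if
$J(y_0)$ fails, one applies induction to $\neg J(y_0 - y)$, with subtraction
truncated at $0$.

\section{A Strict Hierarchy of Induction Axioms}\label{sec:hierarchy}

\begin{figure}[t]\centering
\begin{tikzpicture}[every state/.style={rectangle, rounded corners, draw,
  minimum width=1.3cm}, font=\small]
\node[state, initial, initial text={$\at{r} = 1$}] (f) {$\mathit{fork}$};
\node[state, right of=f, node distance=5.4cm] (r) {$\mathit{run}$};
\path[->]
 (f) edge node[above] {$\at{start}(x)\,[x \leq \at{w}]\ /\ \at{b}' = x$} (r)
 (r) edge[loop above] node[above]
   {$\at{tick}\ /\ \at{r}' = 2\at{r} \lor \at{r}' = 2\at{r}+1$} (r);
\end{tikzpicture}
\caption{The machine $\Shift$. Attributes that do not appear primed in an effect
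keep their values. Idling self-loops are not drawn.}\label{fig:shift}
\end{figure}

The machine $\Shift$ of Fig.~\ref{fig:shift} has four attributes. The values of
$\at{w}$ and $\at{z}$ are arbitrary and never change. The event $\at{start}$
selects a branch $\at{b} \leq \at{w}$. After that, each $\at{tick}$ appends a bit
of the implementation's choice to the binary expansion of $\at{r}$. We shall
define a data formula $\Ok = \Ok(\at{w},\at{z},\at{b},\at{r})$ and study
\begin{equation*}
\rho_k = \Diamond\Box\neg(\at{w} = k \land \Ok)
\qquad\text{and}\qquad
\rho_* = \Diamond\Box\neg\Ok\ .
\end{equation*}
Roughly, $\at{z}$ names a program that explores the branches, and $\Ok$ accepts
the register contents that this program encounters. The program needs an oracle
for data sentences, which the implementation has to write into the register.

\subsection{Records and Sessions}

\paragraph{Truth functions.}
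Write data sentences with $\neg$, $\lor$, and $\exists$, and call the number of
these symbols the \emph{size}. Substituting a numeral does not change the size.
For $n \in \NZ$ consider the following conditions on a function $a$. The first
says that $a(\sigma) = 0$ unless $\sigma$ is a sentence of size at most $n$. The
others concern such sentences:
\begin{itemize}
\item for atomic $\sigma$, $a(\sigma)$ is $1$ if $\sigma$ is true, and $0$
  otherwise;
\item $a(\neg\sigma)$ is $1$ if $a(\sigma) = 0$, and $0$ otherwise;
\item $a(\sigma\lor\sigma')$ is $1$ if $a(\sigma) + a(\sigma') > 0$, and $0$
  otherwise;
\item for each $v$: if $a(\exists x\,\sigma) = v+1$, then $a(\sigma[v]) > 0$; and
  if $a(\exists x\,\sigma)$ is $0$ or exceeds $v+1$, then $a(\sigma[v]) = 0$.
\end{itemize}
These conditions have a unique solution $f_n \colon \NZ \to \NZ$. It is positive
exactly on the true sentences of size at most $n$ and encodes least witnesses.
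This is the classical implicit definition of truth, cf.~\cite{rogers}. A finite
sequence $a$ is \emph{$n$-plausible} if it meets every condition all of whose
arguments are below its length $|a|$.

\paragraph{Records.}
A \emph{record} is a list $s = (a_1,\ldots,a_l)$ of non-empty finite sequences,
each a proper prefix of the next. Its \emph{date} is $|a_l|$; the empty record
has date $0$. We identify $s$ with the number whose binary expansion is $1$
followed by words for $a_1,\ldots,a_l$. The words come from an effective
prefix-free code in which the word for $a$ is longer than $a$. Thus the empty
record is $1$, and one record is a prefix of another as a list exactly if it is
so as a bit string.

\paragraph{Sessions.}
Suppose that records are issued on the branches $0,\ldots,k$. An
\emph{$m$-ladder} consists of records $s_i^l$ for $i \leq k$ and
$1 \leq l \leq m$ such that $s_i^l$ is issued on branch $i$, $s_i^l$ is a prefix
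of $s_i^{l+1}$, and all records of level $l$ have smaller dates than all records
of level $l+1$.

Read each number $z$ as a triple $(n,m,\pi)$ with $m \geq 1$ and an oracle
program $\pi$. The \emph{session} for $(k,z)$ with oracle $f \colon \NZ\to\NZ$
runs $\pi$ on input $z$. It executes one instruction at each of the times
$1,2,\ldots$, except that a query for $f(v)$ waits until the time exceeds $v$.
The program may make a \emph{request} $(i,s,x)$, where $i \leq k$ and $s$ is
empty or has been issued on branch $i$. The session then waits until the time
$\tau$ exceeds $x$. It appends the entry $(f(0),\ldots,f(\tau-1))$ to $s$,
\emph{issues} the resulting record on branch $i$, and returns it to $\pi$. The
session aborts instead if the request is malformed or if the new record would
complete an $m$-ladder.

The date of an issued record is the time at which it is issued. What happens up
to time $\tau$ depends only on $f(0),\ldots,f(\tau-1)$, so a finite sequence $a$
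determines the session up to time $|a|$.

\begin{definition}
For $z = (n,m,\pi)$, $\Ok(k,z,i,s)$ holds if $s$ is a non-empty record, its last
entry $a$ is $n$-plausible, and the session for $(k,z)$ with oracle $a$ issues
$s$ on branch $i$ at time $|a|$.
\end{definition}

This predicate is decidable from the operations and predicates of $\D$, and hence
definable. Every record issued with the oracle $f_n$ satisfies it.

\subsection{A Proof with $k+1$ Configurations}

Different branches may use different oracles. We first show that advancing all
branches in turn forces the oracles to agree.

For a tuple $\bar s = (s_0,\ldots,s_k)$ of non-empty records let $B(\bar s)$ be
the maximum of their dates and of the following sentences, where $a$ ranges over
their last entries: the immediate subsentences of all negations and disjunctions
below $|a|$, and the instances $\sigma[v]$ with $a(\exists x\,\sigma) = v+1$. A
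\emph{sweep} for $(k,z)$ is a sequence $\bar s^1,\ldots,\bar s^L$ of such tuples
in which always $\Ok(k,z,i,s_i^l)$, $s_i^l$ is a prefix of $s_i^{l+1}$, and
$\dt(s_i^{l+1}) > B(\bar s^l)$.

\begin{lemma}\label{lem:sweep}
For $z = (n,m,\pi)$ there is no sweep for $(k,z)$ of length $L = m+n+1$.
\end{lemma}
\begin{proof}
Assume there is one. Let $a_i$ be the last entry of $s_i^L$, and let $\delta_l$
be the least date in $\bar s^l$. By plausibility, the $a_i$ agree below
$\delta_L$ on atomic sentences and on numbers that are not sentences of size at
most $n$. We show by induction on $r \leq n$ that they agree on all sentences
below $\delta_{L-r}$ of size at most $r$.

Let $l = L-r-1$ and consider a sentence below $\delta_l$ of size $r+1 \leq n$. If
it is a negation or disjunction, its immediate subsentences are at most
$B(\bar s^l) < \delta_{L-r}$, and the induction hypothesis applies. Suppose it is
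$\exists x\,\sigma$ and that $a_i$ and $a_j$ differ on it. Let $v+1$ be the least
positive number among the two values, say that of $a_i$. This value already
occurs in $s_i^l$, so $\sigma[v] \leq B(\bar s^l) < \delta_{L-r}$. Plausibility
gives $a_i(\sigma[v]) > 0 = a_j(\sigma[v])$, against the induction hypothesis.

Hence the $a_i$ have a common prefix $a$ of length $\delta_{m+1}$. For $l \leq m$
the last entry of $s_i^l$ is a prefix of $a$. So the one session with oracle $a$
issues all these records. They form an $m$-ladder, which no session completes.
\qed
\end{proof}

\begin{lemma}\label{lem:upper}
For $\Shift$, the property $\rho_k$ is provable by ordinary unary inductions and
one ordinary $(k+1)$-ary induction. The property $\rho_*$ is provable by ordinary
variadic inductions.
\end{lemma}
\begin{proof}
We argue from the axioms. Let $g_*$ be initial and satisfy
$\Box\Diamond(\at{w} = k \land \Ok)$. By unary (R), all configurations reachable
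from $g_*$ have $\at{r} \geq 1$ and the same values of $\at{w}$ and $\at{z}$.
These values are $k$ and some $z$. An \emph{$i$-configuration} is one that is
reachable from $g_*$, has control state $\mathit{run}$, and has $\at{b} = i$. By
(must), $i$-configurations exist for all $i \leq k$. By unary (R), whatever is
reachable from an $i$-configuration $g$ is an $i$-configuration whose register
extends that of $g$.

For every $i$-configuration $g$ and every $x$, some configuration that satisfies
$\Ok$ and has $\dt(\at{r}) \geq x$ is reachable from $g$. This is a unary
induction on $x$. The base case is $\Diamond\Ok$. For the step, take a
$\at{tick}$-successor and use $\Diamond\Ok$ again; a record that properly extends
another has a larger date.

Now apply induction on $l$ to the following statement: there are a sweep of
length $l+1$ and configurations $g_0,\ldots,g_k$ such that $g_i$ is an
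$i$-configuration and the registers of $g_0,\ldots,g_k$ form the last tuple of
the sweep. Both base case and step follow from $k+1$ uses of the previous
paragraph. The conclusion contradicts Lem.~\ref{lem:sweep}, which is a sentence
of $\Th$.

For $\rho_*$ the number $k$ is a variable. We then write
$\forall i \leq k\ \exists g$ in place of $\exists g_0,\ldots,g_k$. The $k+1$ new
records are collected into a tuple by an inner variadic induction on the number
of branches already treated.
\qed
\end{proof}

\subsection{Branches in a Non-standard Data Model}

Fix $k \geq 1$. A tuple $(s_0,\ldots,s_k)$ of records is \emph{thin} if at least
one $s_i$ is empty. The next lemma is the core of the lower bound.

\begin{lemma}\label{lem:branches}
There are a model $\D^*$ of $\Th$, an element $z$, and subsets $P_0,\ldots,P_k$
of $\D^*$ with the following properties, where records, prefixes, and dates are
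meant in the sense of $\D^*$.
\begin{description}
\item[(B1)] $P_i$ is a set of records that contains the empty record, is linearly
  ordered by the prefix relation, and contains every record that is a prefix of a
  member. Its non-empty members $s$ satisfy $\Ok(k,z,i,s)$.
\item[(B2)] The dates of the members of $P_i$ are unbounded in $\D^*$.
\item[(B3)] Let $\prec$ be definable and well founded in $\D$, let $\alpha$ be a
  data formula, and let $x \in \D^*$. Then the set of all $y$ such that
  $\alpha(x,y,\bar s)$ for some thin $\bar s \in P_0\times\dots\times P_k$ is
  empty or has a $\prec$-minimal element.
\end{description}
\end{lemma}
\begin{proof}
\emph{Reduction to finitely many instances.}
Give $\D$ a symbol for every definable relation and function. Least witnesses are
definable, so the theory of this expansion is axiomatised by universal sentences.
Add a constant $z$, predicates $P_i$, function symbols $\ext_i$, and a function
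symbol $\mu$ for each pair $({\prec},\alpha)$. Write $Q(x,y,\bar s)$ for the
quantifier-free statement that $\bar s$ is thin, lies in
$P_0\times\dots\times P_k$, and satisfies $\alpha(x,y,\bar s)$. Condition (B1) is
universal, and (B2) and (B3) follow from the universal closures of
\begin{gather}
P_i(\ext_i(x)) \land \dt(\ext_i(x)) > x\ , \label{eq:ext}\\
Q(x,y,\bar s) \Rightarrow Q(x,y',\bar s') \land \neg(y \prec y')
\quad\text{where $(y',\bar s') = \mu(x)$.} \label{eq:min}
\end{gather}
By Herbrand's theorem it suffices to satisfy each finite set $\Phi$ of closed
instances of (B1), (\ref{eq:ext}), and (\ref{eq:min}) in an expansion of $\D$. We
describe a program that searches for such an expansion inside a session. It takes
its input as the value of $z$.

\smallskip\noindent\emph{The program.}
Let $t_1,\ldots,t_d$ list the terms in $\Phi$ whose head is some $\ext_i$ or some
$\mu$, with subterms first. At any moment each $t_j$ is \emph{blank} or
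\emph{stores} a value. Initially all are blank. The terms are evaluated in the
listed order. The \emph{representative} of $t_j$ is the first term in the list
with the same head and the same argument value. The value of $t_j$ is what its
representative stores, or $0$ if that is blank. This interprets the new function
symbols consistently; elsewhere we let them be $0$.

A term with head $\ext_i$ will store a record, which it \emph{holds} on branch
$i$. A term with head $\mu$ will store a pair $(y,\bar s)$ with $\bar s$ thin,
and it holds each non-empty $s_i$ on branch $i$. Thus \emph{no term holds records
on all $k+1$ branches}. Let $p_i$ be the longest record held on branch $i$, or
the empty record if there is none. Interpret $P_i$ as the set of records that are
prefixes of $p_i$. We maintain three invariants:
\begin{enumerate}
\item Only representatives store values.
\item Every record held on branch $i$ is a prefix of $p_i$ and has been issued on
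  that branch.
\item A value stored by $\ext_i(x)$ has a date above $x$, and a value
  $(y,\bar s)$ stored by $\mu(x)$ satisfies $\alpha(x,y,\bar s)$.
\end{enumerate}

To \emph{update} $t_j$ means to store a new value in it and to blank
$t_{j+1},\ldots,t_d$. This leaves the values of $t_1,\ldots,t_{j-1}$ and the
argument of $t_j$ unchanged. As long as some instance of (\ref{eq:ext}) or
(\ref{eq:min}) in $\Phi$ is false, the program takes the first one and proceeds
as follows.
\begin{itemize}
\item For an instance of (\ref{eq:ext}), the invariants show that the
  representative of $\ext_i(x)$ is blank. The program requests $(i,p_i,x)$ and
  updates the representative with the answer.
\item For an instance of (\ref{eq:min}), the premise $Q(x,y,\bar s)$ is true. By
  the invariants, the representative of $\mu(x)$ is blank or stores some
  $(y',\bar s')$ with $y \prec y'$. The program updates it with $(y,\bar s)$.
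\end{itemize}
Both actions preserve the invariants, because the non-empty prefixes of an issued
record have themselves been issued. An update replaces each $p_i$ either by a
prefix of $p_i$ or by a newly issued record that extends $p_i$ by one entry.

The program evaluates only finitely many definable relations and functions. It
can therefore be written as an oracle program $\pi$ that works correctly with
$f_n$ for some $n$, whatever its input. Put $m = d+2$ and $z = (n,m,\pi)$, and
consider the session for $(k,z)$ with oracle $f_n$.

\smallskip\noindent\emph{The session does not abort.}
All requests are well formed. Suppose that answering one of them would complete
an $m$-ladder $(s_i^l)$, and count this request as a last update. Divide the
updates into consecutive blocks $T_1,\ldots,T_m$, where $T_l$ ends with the
update that issues the latest record of level $l$. All records of level $l$ are
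then issued within $T_l$. Let $j_l$ be the least index of a term updated in
$T_l$. We claim that $j_l < j_{l+1}$ for $l \leq m-2$.

Otherwise let $j = j_{l+1} \leq j_l$, and look at the moment just after an update
of $t_j$ in $T_{l+1}$. The terms after $t_j$ are blank. The terms before $t_j$
have not changed since the beginning of $T_l$. So the records they hold are older
than those of level $l$ and extend none of them. Finally, there is a branch $i$
on which $t_j$ holds nothing. At this moment, therefore, $s_i^l$ has been issued
but is not a prefix of $p_i$. It never becomes one again, since $p_i$ is only
shortened or extended by one entry with a new date. But $s_i^{l+2}$ arises later
by extending $p_i$ by one entry, and it has $s_i^l$ as a proper prefix. This
contradiction proves the claim.

We obtain $1 \leq j_1 < \dots < j_{m-1} \leq d$, which is impossible as
$m-1 = d+1$.

\smallskip\noindent\emph{The program halts.}
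Otherwise let $t_j$ be the first term in the list that is updated infinitely
often. From some point on no earlier term is updated, so $t_j$ is no longer
blanked. Its head must then be some $\mu$, and its stored values yield an
infinite $\prec$-descending sequence in $\D$.

When the program halts, all instances of (\ref{eq:ext}) and (\ref{eq:min}) in
$\Phi$ are true. So is (B1), since the non-empty members of $P_i$ were issued on
branch $i$ with the oracle $f_n$.
\qed
\end{proof}

\subsection{A Counter-model for $k$ Configurations}

Take $\D^*$, $z$, and $P_0,\ldots,P_k$ from Lem.~\ref{lem:branches}. We define a
structure $M$ whose configurations are all states of $\Shift$ over $\D^*$,
written $(c,\at{w},\at{z},\at{b},\at{r})$. In particular, (ext) holds. The only
initial configuration is $g_* = (\mathit{fork},k,z,0,1)$. For $i \leq k$ let
\begin{equation*}
L_i = \{ (\mathit{run},k,z,i,r) \mid
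  \text{$r \geq 1$ is, as a bit string, a prefix of a member of $P_i$} \}\ .
\end{equation*}
A configuration is \emph{live} if it is $g_*$ or lies in some $L_i$. The steps of
$M$ are the edges of the state graph between live configurations. We let
$\reach_F(g,h)$ hold in exactly the following cases:
\begin{itemize}
\item $g = h$;
\item $g$ and $h$ lie in the same $L_i$, the register of $g$ is a prefix of that
  of $h$, and $\at{tick} \in F$;
\item $g = g_*$, $h$ lies in some $L_i$, $\at{start} \in F$, and either $h$ has
  register $1$ or $\at{tick} \in F$.
\end{itemize}
By (B1) and (B2), each $L_i$ is linearly ordered, every $g \in L_i$ has exactly
one $\at{tick}$-successor, and $\Ok$ holds somewhere beyond $g$. It follows that
$M$ satisfies $\Ax(\Shift)$ and that both $\rho_k$ and $\rho_*$ fail at $g_*$.

For $q \in \NZ$ let $g^{+q}$ be the $q$-th $\at{tick}$-successor of $g$ if $g$
lies in some $L_i$, and a fixed dummy value otherwise. From $g$ and $g^{+q}$ one
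can define $g^{+q'}$ for $q' \leq q$ and tell whether $g$ is live. In $M$, local
formulae look only boundedly far ahead.

\begin{lemma}\label{lem:lookahead}
For every local formula $\theta(\bar x,g_1,\ldots,g_l)$ there are $q \in \NZ$ and
a data formula $\alpha$ with parameters from $\D^*$ such that $\theta$ is
equivalent in $M$ to
$\alpha(\bar x,g_1,\ldots,g_l,g_1^{+q},\ldots,g_l^{+q})$.
\end{lemma}
\begin{proof}
Call a formula \emph{short-sighted} if it has such a description. Atomic formulae
and $\Reach_F(g)$ combine data conditions with liveness and are thus
short-sighted. Connectives and data quantifiers preserve the property.

So do successor quantifiers. A configuration that is not live has no successors.
The successors of $g \in L_i$ are $g$ and $g^{+1}$, so it suffices to increase
$q$ by one. The successors of $g_*$ are $g_*$ and the first elements of
$L_0,\ldots,L_k$, and their values $h^{+q}$ are finitely many parameters.

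It remains to treat translations $\chi(g)$, by induction on $\chi$. The one-step
modalities are covered by the above, and $\Ini\chi$ has a constant truth value.
Consider $\Diamond^F\chi$, where $\chi$ is described with look-ahead $q$. At
$g_*$ it has a fixed truth value. It coincides with $\chi$ at configurations that
are not live, and also on $L_i$ if $\at{tick} \notin F$. Let $\at{tick} \in F$.
Either $\Diamond^F\chi$ holds throughout $L_i$, or it fails at some $h \in L_i$.
In the second case it holds at $g \in L_i$ exactly if $\chi$ holds at some $g'$
whose register extends that of $g$ and is a prefix of that of $h$, the other
components being those of $h$. For every such $g'$, the value $g'^{+q}$ can be
read off $h^{+q}$. Hence this is a data condition on $g$ with parameter $h^{+q}$.
\qed
\end{proof}

\begin{lemma}\label{lem:model}
$M$ satisfies all $k$-ary induction axioms.
\end{lemma}
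\begin{proof}
Let $\theta$ be local, with fixed values for its parameters, and put
\begin{equation*}
Y = \{ y \mid M \models \exists \bar x\ \exists g_1,\ldots,g_k\,.\,
  \theta(y,\bar x,g_1,\ldots,g_k) \}\ .
\end{equation*}
We show that $Y$ has the form considered in (B3). Take $q$ and $\alpha$ from
Lem.~\ref{lem:lookahead}. For a parameter $h$ of $\theta$, both $h$ and $h^{+q}$
become data parameters.

Unless $g$ has the form $(\mathit{run},k,z,i,r)$ with $i \leq k$ and $r \geq 1$,
the value $g^{+q}$ is the dummy. If $g$ has this form, say that a record $s$
\emph{settles} $g$ if $s$ is incomparable with $r$ or lies at least $q$ ticks
beyond $r$. By (B2) some member of $P_i$ settles $g$. By (B1), $g^{+q}$ can be
read off any member of $P_i$ that does. Now $g_1,\ldots,g_k$ concern at most $k$
branches, so they are all settled by a thin tuple. Hence $y \in Y$ exactly if
there is a thin $\bar s \in P_0\times\dots\times P_k$ with the following
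property: there are $\bar x$ and $g_1,\ldots,g_k$ such that each $g_j$ of the
above form is settled by the corresponding $s_i$, and $\alpha$ holds for the
values read off $\bar s$. Configurations are tuples of data, so this property is
a data formula.

By (B3), every such $Y$ is empty or has a $\prec$-minimal element. Applied to the
set of counter-examples to a $k$-ary hypothesis, this is (W).

For (R), assume its premises, and assume that some $h$ has $\reach_F(g,h)$ and
$\neg J(h)$. Let the depth of a configuration be $0$ if its control state is
$\mathit{fork}$, and the number of bits of its register otherwise. The depths of
these $h$ form a set $Y$ as above, since $h$ and the configurations quantified in
$J$ number $k$. Choose $h$ of least depth. Then $h \neq g$. By the definition of
$\reach_F$, $h$ is the successor under an event from $F$ of a configuration $h'$
of smaller depth with $\reach_F(g,h')$. Thus $J(h')$ holds, and the premise
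yields $J(h)$, a contradiction.
\qed
\end{proof}

\begin{theorem}\label{thm:hierarchy}
Let $\D$ be arithmetic with finitely many further operations and predicates. The
machine $\Shift$ satisfies $\rho_*$ and all $\rho_k$. Moreover:
\begin{enumerate}
\item For every $k \geq 1$, $\rho_k$ is provable by ordinary unary inductions and
  one ordinary $(k+1)$-ary induction. It is not provable from $\Ax(\Shift)$,
  \textup{(ext)}, and all $k$-ary instances of \textup{(R)} and \textup{(W)}.
\item $\rho_*$ is provable by ordinary variadic inductions. It is not provable
  from $\Ax(\Shift)$, \textup{(ext)}, and the $k$-ary instances of \textup{(R)}
  and \textup{(W)} for all $k$ together.
\end{enumerate}
\end{theorem}
\begin{proof}
Provability, and hence truth, is Lem.~\ref{lem:upper}. By Lem.~\ref{lem:model},
the structure $M$ shows that the $k$-ary axioms prove neither $\rho_k$ nor
$\rho_*$. A proof uses finitely many axioms, so a proof from axioms of all finite
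arities would be a proof from $k$-ary axioms for some $k$.
\qed
\end{proof}

An effect with infinitely many outcomes produces the hierarchy for plain
reachability. Let $\Append$ be $\Shift$ with a different effect for $\at{tick}$:
if $\at{r}$ is a record, then $\at{r}'$ is any record that extends it by one
entry; otherwise $\at{r}' = \at{r}$. Put
$\mathrm{Bad} \equiv \at{r} \neq 1 \land \neg\Ok$.

\begin{corollary}\label{cor:append}
Theorem~\ref{thm:hierarchy} also holds for $\Append$, with
$\Diamond(\at{w} \neq k \lor \mathrm{Bad})$ in place of $\rho_k$ and
$\Diamond\mathrm{Bad}$ in place of $\rho_*$.
\end{corollary}
\begin{proof}
If the property fails at an initial configuration, then $\Ok$ holds at every
configuration reachable from it whose register is not $1$. By (must),
$\Box\Diamond\Ok$ follows, and the proof of Lem.~\ref{lem:upper} applies.

For the counter-model let $L_i$ consist of the $(\mathit{run},k,z,i,r)$ with
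$r \in P_i$. By (B1) and (B2), each has exactly one $\at{tick}$-successor and
none satisfies $\mathrm{Bad}$. In Lem.~\ref{lem:model}, configurations whose
register is not a record receive the dummy value outright. The rest is unchanged.
\qed
\end{proof}

\section{Complete Classes of Induction Axioms}\label{sec:complete}

We now show that variadic axioms suffice in general, and that unary ones suffice
in the cases left open by the two examples.

\subsection{Finite Lists of Configurations}

Fix $U$ and $\rho$, and let $\Cl$ be the set of subformulae of $\neg\rho$. We
describe counter-models by locally consistent sets of formulae, as is customary
in dynamic logic~\cite{kozen}.

A \emph{type} $t = (c,\omega,H,\wit)$ consists of a state, a set
$H \subseteq \Cl$, and a map $\wit$. The set $H$ must be correct for $(c,\omega)$
on data formulae and control states, respect $\neg$ and $\lor$, and contain
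$\Diamond^F\chi \in \Cl$ whenever it contains $\chi$. The map $\wit$ assigns to
each $\all{e(X){:}\phi/\psi}\chi \in \Cl\setminus H$ arguments $\beta$ with
$\phi(\omega,\beta)$. A type is \emph{initial} if its state is initial and $H$
contains $\Ini\chi \in \Cl$ whenever it contains $\chi$. Two types are
\emph{akin} if they contain the same formulae $\Ini\chi$.

A type $t' = (c',\omega',H',\wit')$ is an \emph{$e(\beta)$-successor} of $t$ if
the two are akin, their states are joined by an $e(\beta)$-edge, and the
following hold:
\begin{itemize}
\item If $\dia{e(X)/\psi}\chi \in \Cl\setminus H$, or if $\wit$ maps
  $\all{e(X){:}\phi/\psi}\chi$ to $\beta$, then $\psi(\omega,\beta,\omega')$
  implies $\chi \notin H'$.
\item If $\Diamond^F\chi \in \Cl\setminus H$ and $e \in F$, then
  $\Diamond^F\chi \notin H'$.
\end{itemize}
A type $t$ makes the following \emph{demands}. Each is \emph{answered} by a
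finite list of types as indicated.
\begin{enumerate}
\item For each transition for $e$ that is enabled for some $\beta$, and each such
  $\beta$: an $e(\beta)$-successor whose state is an outcome of that transition.
\item For $\dia{e(X)/\psi}\chi \in H$: an $e(\beta)$-successor, for some $\beta$,
  with $\psi(\omega,\beta,\omega')$ and $\chi \in H'$.
\item For $\all{e(X){:}\phi/\psi}\chi \in H$ and each $\beta$ with
  $\phi(\omega,\beta)$: an $e(\beta)$-successor with
  $\psi(\omega,\beta,\omega')$ and $\chi \in H'$.
\item For $\Ini\chi \in H$: an initial type that is akin to $t$ and contains
  $\chi$.
\item For $\Diamond^F\chi \in H$: a path of successors under events from $F$ that
  leads from $t$ to a type containing $\chi$.
\end{enumerate}
All these notions are definable. A set of types is \emph{refuting} if it contains
an initial type with $\neg\rho$, and \emph{closed} if it contains an answer to
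each demand of each member.

\begin{lemma}\label{lem:closed}
If there is a closed refuting set of types over $\D$, then $U \not\models \rho$.
\end{lemma}
\begin{proof}
Keep only the types akin to a fixed initial type with $\neg\rho$; the set remains
closed. Take its members as configurations, its initial types as initial
configurations, and the successor relations as steps. By induction on
$\chi \in \Cl$, $\chi$ holds at $t$ exactly if $\chi \in H$. For a modality in
$H$ this follows from demands 2--5. For a one-step modality outside $H$ it
follows from the first condition on successors. If $\Diamond^F\chi \notin H$, the
second condition keeps $\Diamond^F\chi$, and hence $\chi$, out of all types
reachable by $F$. If $\Ini\chi \notin H$, no initial type akin to $t$ contains
$\chi$. Conditions (init) and (may) hold by construction, and demand~1 gives
(must). The reachable part is a model of $U$ that violates $\rho$.
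\qed
\end{proof}

In the first-order language, say that $g$ \emph{realises} $t$ if $\Reach(g)$,
$\st(g) = (c,\omega)$, $H$ consists of the $\chi \in \Cl$ with $\chi(g)$, and
$\wit$ is correct. The last condition means that whenever $\wit$ maps
$\all{e(X){:}\phi/\psi}\chi$ to $\beta$, no $e(\beta)$-successor $h$ of $g$
satisfies $\psi(g,\beta,h) \land \chi(h)$. This is a local formula in $g$ and
$t$.

\begin{lemma}\label{lem:realised}
$\Ax(U)$ and variadic \textup{(R)} prove that every demand of a realised type has
an answer that consists of realised types.
\end{lemma}
\begin{proof}
Every $g$ with $\Reach(g)$ realises some type, and initial configurations realise
only initial types. If $g$ and $h$ realise $t$ and $t'$ and
$\trans_e(g,\beta,h)$, then $t'$ is an $e(\beta)$-successor of $t$. Here we use
(may) and the transitivity of $\reach_F$. Demands 1--4 are now answered by (must)
and by the translations of the modalities.

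For demand~5 let $g$ realise $t$. Apply (R) to the following hypothesis $J(h)$:
there is a path $t = t_0,\ldots,t_l$ of successors under $F$ such that $h$
realises $t_l$ and for each $j \leq l$ some configuration realises $t_j$. This
hypothesis is variadic, holds for $g$, and is preserved by steps under $F$. Hence
it holds for the $h$ that witnesses $(\Diamond^F\chi)(g)$.
\qed
\end{proof}

\begin{theorem}\label{thm:complete}
Let $\D$ be as in Thm.~\ref{thm:hierarchy}. For every machine $U$ and modal
formula $\rho$, we have $U \models \rho$ if, and only if, $\rho$ is provable from
$\Ax(U)$, variadic instances of \textup{(R)}, and one variadic instance of
\textup{(W)}.
\end{theorem}
\begin{proof}
The axioms are sound, so assume $U \models \rho$. Let $d_0,d_1,\ldots$ be a
computable sequence in which every number occurs infinitely often. A \emph{stage}
is a pair $(l,S)$ of a number and a finite refuting set of types. For stages put
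$(l+1,S') \prec (l,S)$ if $S \subseteq S'$ and, in case $d_l$ codes a demand of a
member of $S$, the set $S'$ contains an answer to it. This relation is definable.
The union of the sets along an infinite descending sequence would be closed and
refuting. By Lem.~\ref{lem:closed}, $\prec$ is therefore well founded.

Let $J(y)$ say that $y$ is not a stage all of whose types are realised. This
hypothesis is variadic. By Lem.~\ref{lem:realised}, if $J(y)$ fails, then $J(y')$
fails for some $y' \prec y$. So (W) yields $J(y)$ for all $y$. In particular no
initial type with $\neg\rho$ is realised, which proves $\rho$.
\qed
\end{proof}

As with other complete rules for liveness, the well-foundedness of $\prec$ is a
side condition that the first-order prover does not check. The $k$-ary axioms of
Thm.~\ref{thm:hierarchy} enjoy the same freedom and are nevertheless incomplete.

\subsection{Single Configurations}

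Let $\mathrm{Path}_F(u,u')$ be the data formula stating that the state graph has
a path under $F$ from $u$ to $u'$. For every machine, (may) and unary (R) give
\begin{equation}\label{eq:path}
\Reach(g) \land \reach_F(g,h) \Rightarrow \mathrm{Path}_F(\st(g),\st(h))\ .
\end{equation}
The next two results adapt the arguments of Cook~\cite{cook} and
Harel~\cite{harel}.

\begin{theorem}\label{thm:assign}
Let $\D$ be as in Thm.~\ref{thm:hierarchy}, and let all effects of $U$ be
assignments. Then every modal formula $\rho$ with $U \models \rho$ is provable by
ordinary unary inductions.
\end{theorem}
\begin{proof}
Let $M$ satisfy $\Ax(U)$ and the ordinary unary axioms, and let $\Reach(g)$ hold
in $M$. By (must) and (may), the states of the $e(\beta)$-successors of $g$ are
exactly the $e(\beta)$-successors of $\st(g)$ in the state graph. Hence unary
induction along a coded path shows: if $\mathrm{Path}_F(\st(g),u)$, then some $h$
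with $\reach_F(g,h)$ carries $u$.

Let $G$ be the set of formulae $\Ini\chi \in \Cl$ that hold in $M$. For
$\chi \in \Cl$ let $\chi_G(u)$ be the data formula that evaluates $\chi$ in the
state graph, using $\mathrm{Path}_F$ for $\Diamond^F$ and taking the truth values
of $\Ini$-formulae from $G$. By the first paragraph and (\ref{eq:path}),
$\chi(g)$ is equivalent to $\chi_G(\st(g))$ whenever $\Reach(g)$.

Suppose that $\rho$ fails in $M$. Then $M$ satisfies the following data sentence:
there are an initial state satisfying $\neg\rho_G$ and, for each
$\Ini\chi \in G$, an initial state satisfying $\chi_G$, such that none of these
states satisfies $\chi_G$ for an $\Ini\chi \in \Cl\setminus G$. As $M$ satisfies
$\Th$, the sentence is true in $\D$. Take its witnesses as the initial
configurations of the part of the state graph reachable from them. This is a
model of $U$. By induction on $\chi$, it satisfies $\chi$ exactly where $\chi_G$
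holds. So it violates $\rho$.
\qed
\end{proof}

\begin{proposition}\label{prop:patterns}
Let $\varphi$ be a data formula. Ordinary unary inductions prove $\Box\varphi$ if
$U \models \Box\varphi$ and the effects of $U$ are total. They prove
$\Diamond\varphi$ if $U \models \Diamond\varphi$ and the effects of $U$ are
finite choices.
\end{proposition}
\begin{proof}
If there is no initial state, $\Ax(U)$ is inconsistent. Otherwise, for total
effects, the part of the state graph reachable from the initial states is a
model. So $\Th$ states that $\varphi$ holds there, and (\ref{eq:path}) proves
$\Box\varphi$.

For the second claim let $W_0$ be the set of states satisfying $\varphi$. Obtain
$W_{y+1}$ from $W_y$ by adding the states in which some transition is enabled,
for some arguments, with all outcomes in $W_y$. Membership in $W_y$ is witnessed
by a finite tree and is thus definable uniformly in $y$. Let
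$W = \bigcup_y W_y$. In a state outside $W$, every enabled transition has an
outcome outside $W$, because it has only finitely many outcomes. An initial state
outside $W$ would therefore generate a model that avoids $\varphi$. Hence $\Th$
states that every initial state lies in some $W_y$. Induction on $y$, using
(must), proves
$\forall g\,.\,\Reach(g) \land \st(g) \in W_y \Rightarrow (\Diamond\varphi)(g)$.
\qed
\end{proof}

Table~\ref{tab:summary} combines these results with Thm.~\ref{thm:hierarchy} and
Cor.~\ref{cor:append}.

\begin{table}[t]\centering
\caption{Arity of induction needed over arithmetic data. The entry $1$ means that
ordinary unary axioms are complete. The entry ``unbounded'' means that the
hierarchy is strict and that its union is incomplete.}\label{tab:summary}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
effects & $\Box\varphi$ & $\Diamond\varphi$ & $\Diamond\Box\varphi$ & all formulae\\
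\hline
assignments    & $1$ & $1$       & $1$       & $1$\\
finite choices & $1$ & $1$       & unbounded & unbounded\\
total          & $1$ & unbounded & unbounded & unbounded\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conclusions}

We have determined which arities of induction the first-order verification of
simple UML state machines requires, relative to the full theory of an arithmetic
data type. For machines with assignments, hypotheses about one configuration are
enough for the whole logic. With relational effects, each additional
configuration proves new properties, and transfinite rankings cannot make up for
a missing one. Hypotheses about finite lists of configurations restore
completeness. A tool that generates induction axioms of bounded arity is thus
incomplete even if it has a perfect solver for the data.

Our separating machine is small, but the predicate $\Ok$ is obtained by
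diagonalisation. We do not know a property from modelling practice that needs
several configurations over full arithmetic. We also do not know whether the
branches of Lem.~\ref{lem:branches} can be chosen so that any $k$ of them satisfy
induction for all first-order formulae. Finally, in networks of communicating
state machines~\cite{rkr} each component resolves its choices without seeing the
others. It would be interesting to know whether the hierarchy then appears
already for finite data.

\end{document}
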